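# Untrained Large Margin Sigmoid Belief Networks: Exact Inference Halves the Greedy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large margin sigmoid belief network predicts by a branch-and-bound search that starts from the greedy labeling. We determine what this search gains and what it costs when the weights are independent Gaussians. On every balanced graph, a class that includes fully connected, high-order chain and deep layered networks, the optimal hinge loss $\hat L$ is asymptotically one half of the greedy loss, and the search visits $e^{(1+o(1))\hat L}$ states. For $K$ fully connected labels with weights of variance $\sigma^2$, we obtain $\hat L\sim\sqrt{K/2\pi}/\sigma$, so the running time is a stretched exponential. We give the corresponding constants for general convex margin losses, and show that the hinge loss is the one for which search gains the most. The edge costs of the search tree are strongly dependent. We handle this with a reweighting that switches itself off wherever its mass begins to concentrate.

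**Keywords:** Structured Prediction · Sigmoid Belief Networks · Branch and Bound · Average-Case Analysis

## 1 Introduction

A directed model for structured prediction can be decoded in two ways. *Greedy inference* fixes the labels one at a time and never revises them. *Exact inference* minimizes the total loss, and may accept a poor early label to make later ones cheaper. For *large margin sigmoid belief networks* (LMSBNs), Miao and Rao (2010) perform exact inference by a *branch-and-bound* (BB) algorithm, which needs $O(K^S)$ states for $K$ labels when the optimal loss is below $S$. To show that its speed comes from learning, they also run it on a random untrained network, and report exponential growth.

We ask what happens in this control experiment. How much loss does backtracking remove from an untrained network, and how long does it take?

The classical average-case theory of tree search assumes independent costs in disjoint subtrees (Karp and Pearl 1983; McDiarmid and Provan 1991; Zhang and Korf 1992). An LMSBN has no such independence. Its $2^K$ paths are governed by $O(K^2)$ weights, and all states at one depth share the same weights. The correlations are set by Hamming distances on parent sets, so they change with the graph.

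In this paper we show that the answer nevertheless depends on the graph through a single number. Let $d_i$ be the fan-in of label $i$, and let $n=\sum_i(2\pi\sigma^2d_i)^{-1/2}$. On every balanced graph, in probability,
$$
\text{greedy loss}\sim n,\qquad \text{optimal loss}\sim \frac n2,\qquad \log(\text{states visited by BB})\sim\frac n2 .
$$
Balance is a condition on degrees. It requires no expansion, symmetry or randomness of the graph.

Section 2 defines the model, proves matching bounds on the optimal loss, and analyzes BB. It also shows that one extra pruning rule finds the exact optimum within $e^{o(n)}$ states. Section 3 discusses related models. Section 4 works out particular graphs and losses, gives a polynomial-time approximation scheme for the fully connected network, and shows that the degree condition is nearly sharp.

## 2 Untrained Large Margin Sigmoid Belief Networks

Throughout, $\phi:\mathbb R\to[0,\infty)$ is a fixed convex nonincreasing loss with $0<\int_0^\infty\phi<\infty$. The hinge loss $[1-z]_+$ gives an LMSBN. The log-loss $\log(1+e^{-z})$ gives a *sigmoid belief network* (SBN) (Neal 1992).

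**Definition 1.** An *untrained network* is a directed acyclic graph on $\{1,\dots,K\}$, numbered in topological order, with independent weights $w_{ij}\sim N(0,\sigma^2)$ and biases $b_i\sim N(0,\sigma^2m_i)$, where $m_i\ge1$. For $y\in\{-1,1\}^K$,
$$
a_i(y)=b_i+\sum_{j\in pa(i)}w_{ij}y_j,\qquad z_i=y_ia_i(y),\qquad L(y)=\sum_{i=1}^K\phi(z_i).
$$

The bias absorbs the input. If label $i$ has a constant feature and sees an input $\mathbf x$, all through $N(0,\sigma^2)$ weights, then $m_i=1+\|\mathbf x\|^2$.

We call $(b_i,(w_{ij})_j)$ *row* $i$. A *state* is a prefix $(y_1,\dots,y_i)$, and its partial loss is $U_i=\sum_{j\le i}\phi(z_j)$. The greedy labeling takes $y_i=\operatorname{sign}a_i$ at every step. Its loss is $L_{\rm gr}$, and the optimal loss is $\hat L=\min_yL(y)$.

Put $d_i=|pa(i)|+m_i$ and $p_i=(2\pi\sigma^2d_i)^{-1/2}$. For every fixed $y$, the field $a_i(y)$ has density $p_ie^{-\pi p_i^2a^2}$. We write
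$$
p(A)=\sum_{i\in A}p_i,\qquad t_i=p_1+\dots+p_i,\qquad n=t_K,\qquad \kappa=1/\min_ip_i .
$$
Limits are taken along a sequence of networks with $K\to\infty$, in which $\sigma$ and the $m_i$ may vary.

**Definition 2.** The sequence is *balanced* if the following hold.

- **(B1)** $\kappa\to\infty$, $n=O(K/\kappa)$, and $p(A)=o(n)$ whenever $|A|=o(K)$.
- **(B2)** Some spanning subgraph $H$ has all in-degrees and out-degrees at most $\Gamma$ and has $(1-o(1))K\Gamma$ edges, where $\Gamma\gg(1+\sigma^{-2})\,\kappa\log\kappa$.

Condition (B1) says that typical fields are large compared with the margin, and that no small set of labels dominates $n$. For fixed $\sigma$ and maximum fan-in $\Delta$, condition (B2) asks for a nearly regular subgraph of degree much larger than $\sqrt\Delta\log\Delta$.

We assume balance for the rest of Section 2. Since $n\ge K/\kappa\ge\Gamma/\kappa\gg\log\kappa$, we have $n\to\infty$ and $\log K=o(n)$. We write *whp* for "with probability tending to one". Positive constants $c,C$ do not depend on $K$, on the label, or on the states.

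The limits will be expressed through
$$
h_\beta(a)=e^{-\beta\phi(a)}+e^{-\beta\phi(-a)}-1,\qquad \lambda(\beta)=\int_{\mathbb R}h_\beta,\qquad g=2\int_0^\infty\phi,\qquad \gamma=\max_{\beta>0}\frac{-\lambda(\beta)}{\beta}.
$$

**Remark 3.** The function $\lambda$ is smooth, decreasing and strictly convex, with a unique zero $\beta_0$. The maximum defining $\gamma$ is attained at a unique $\beta_c>\beta_0$, and $\gamma=-\lambda'(\beta_c)$. For the hinge loss,
$$
\lambda(\beta)=\frac2\beta-2,\qquad \beta_0=1,\qquad\beta_c=2,\qquad g=1,\qquad\gamma=\frac12 .
$$

*Proof.* We have $\lambda(\beta)=2\int(e^{-\beta\phi(z)}-\mathbf 1_{z>0})\,dz$, which gives the hinge values. As $\phi$ grows at least linearly at $-\infty$, we may differentiate under the integral to get $\lambda'<0<\lambda''$. Also $\lambda(0+)=\infty$, $\lambda<0$ for large $\beta$, and $\lambda(\beta)/\beta\to0$ as $\beta\to\infty$ by dominated convergence. Finally, the derivative of $-\lambda/\beta$ has the sign of the strictly decreasing function $\lambda-\beta\lambda'$. ∎

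We will see that $\gamma/g$ is the ratio of optimal to greedy loss. The hinge loss makes it as small as possible.

**Remark 4.** We have $\gamma\ge g/2$, with equality only if $\phi$ is a multiple of $[t-z]_+$ for some $t>0$.

*Proof.* Write $\phi(z)=\int[t-z]_+\,\xi(dt)$, where $\xi$ is the measure $\phi''$. Then $g=\int_{t>0}t^2\,\xi(dt)$. With $f=e^{-\beta_c\phi}$, Remark 3 gives $\gamma=2\int f\phi$.

For $t>0$, let $u=(2/t)[t-z]_+$. By convexity, $e^{-u}\ge f\cdot(1+\beta_c\phi-u)$. Subtract $\mathbf 1_{z>0}$, integrate, and multiply by two:
$$
-t\ \ge\ \lambda(\beta_c)+\beta_c\gamma-\frac4t\int f\,[t-z]_+ .
$$
The first two terms on the right cancel, so $2\int f\,[t-z]_+\ge t^2/2$. Integrating against $\xi$ gives $\gamma\ge g/2$. Equality forces $\xi((-\infty,0])=0$, and $u=\beta_c\phi$ for $\xi$-almost every $t$. ∎

### 2.1 Lower Bound

We first need an estimate for a single field.

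**Lemma 5.** Let $u$ be bounded and integrable, and let $\bar u_i=\mathbb E\,u(a_i)$. Then $|\bar u_i|\le p_i\|u\|_1$ and $\sum_i|\bar u_i-p_i\int u|=o(n)$. If $\inf u>-1$, the second statement also holds with $\log(1+\bar u_i)$ in place of $\bar u_i$.

*Proof.* The density of $a_i$ is at most $p_i$. This gives the first bound and shows that every summand is $O(p_i)$. By dominated convergence, the summands with $p_i\le\kappa^{-1/2}$ are uniformly $o(p_i)$. At most $n\sqrt\kappa=o(K)$ labels remain, and they contribute $o(n)$ by (B1). ∎

Let $Z_i(\beta)=\sum e^{-\beta U_i}$, where the sum is over states of length $i$. Since the rows are independent, uniformly in $i$,
$$
\mathbb EZ_i(\beta)=\prod_{j\le i}\bigl(1+\mathbb Eh_\beta(a_j)\bigr)=e^{\lambda(\beta)t_i+o(n)}. \tag{1}
$$

**Theorem 6.** In probability, $L_{\rm gr}/n\to g$. For every $\delta>0$, whp $\hat L\ge(\gamma-\delta)n$.

*Proof.* The greedy state of length $i-1$ is independent of row $i$, and the law of $a_i(y)$ does not depend on $y$. Hence $L_{\rm gr}$ is a sum of independent variables $\phi(|a_i|)$. By Lemma 5, its mean is $gn+o(n)$ and its variance is $O(n)$.

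For the second claim, $e^{-\beta_c\hat L}\le Z_K(\beta_c)$, whose mean is $e^{-\beta_c\gamma n+o(n)}$. Apply Markov's inequality. ∎

### 2.2 Upper Bound

Fix $0<\beta<\beta_c$. We show that $Z_K(\beta)$ is within a subexponential factor of its mean. The danger is that the weights $e^{-\beta U_{i-1}}$ concentrate on states that look alike to label $i$, so that one bad row hurts them all together. We therefore suspend the reweighting on such states, and then prove that it is rarely suspended.

Let $H_i$ be the set of parents of $i$ in $H$, and let $H(A)=\bigcup_{i\in A}H_i$. For a parameter $s\ge1$, put
$$
D=\lceil s^2/\sigma^2\rceil,\qquad V=2(e\Gamma/D)^D,\qquad N=(e\Gamma V)^{sK/\Gamma}.
$$
For fixed $s$, (B2) gives $x:=D/\Gamma=o(1/(\kappa\log\kappa))$. Thus $\log N\le3sKx\log(e/x)=o(K/\kappa)$. From now on, $s\to\infty$ so slowly that $s,D\le\Gamma$ and
$$
\sum_{r\le sK/\Gamma}\binom Kr(sV)^r\ \le\ N=e^{o(n)}. \tag{2}
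$$

Two states are *close at $i$* if, on $H_i$, they differ in fewer than $D$ places or agree in fewer than $D$ places. Otherwise they are *far at $i$*. Each sign pattern on $H_i$ is close to at most $V$ patterns. Let $F(y,y')$ be the set of labels at which $y$ and $y'$ are close.

**Lemma 7.** Let $y,y'$ be far at $i$, and put $a=a_i(y)$, $a'=a_i(y')$. The joint density of $(a,a')$ is at most $p_i/s$. Each of the events $aa'>0$ and $aa'<0$ has probability at least $sp_i$.

*Proof.* If the states differ on $r$ parents of $i$, then $D\le r\le d_i-D$, and the correlation is $q=1-2r/d_i$. So $1-q^2\ge2D/d_i\ge4\pi s^2p_i^2$. The density is at most $p_i^2/\sqrt{1-q^2}$. The smaller of the two probabilities is $\pi^{-1}\arcsin\sqrt{1-q^2}$. ∎

Call a set $A$ of labels *sparse* if it can be ordered so that each $H_i$, $i\in A$, has at least $\Gamma/s$ elements outside the preceding ones. A sparse set has at most $sK/\Gamma$ elements.

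**Lemma 8.** There is $\eta=o(1)$ such that, for every set $F$ of labels, every sparse subset of $F$ extends to a sparse $A\subseteq F$ with $|H(A)|\ge|F|-\eta K$.

*Proof.* Take a maximal extension. Each $i\in F$ then has fewer than $\Gamma/s$ elements of $H_i$ outside $H(A)$. So at most $\Gamma|H(A)|+K\Gamma/s$ edges of $H$ end in $F$. By (B2), at least $\Gamma|F|-o(K\Gamma)$ do. ∎

We now define masses $\nu_i$ on the states of length $i$, starting from $\nu_0=1$. Let $M_i$ be the total mass, and let $\mu_i=\nu_i/M_i$. A state is *heavy at $i$* if the states close to it at $i$ have $\mu_{i-1}$-mass greater than $1/s$. Otherwise it is *light at $i$*. This depends only on its pattern on $H_i$ and on the first $i-1$ rows.

Write $h=h_\beta$ and $\bar h_i=\mathbb Eh(a_i)$, and set
$$
\nu_i(y)=\nu_{i-1}(y)\,k_i(y),\qquad
k_i(y)=\begin{cases}e^{-\beta\phi(z_i)}/(1+\bar h_i)&\text{if $y$ is light at $i$,}\\[2pt] e^{-\beta\phi(z_i)}/(1+h(a_i(y)))&\text{if $y$ is heavy at $i$.}\end{cases}
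$$
Thus a heavy state only divides its mass between its children. Both denominators lie in $[c_0,2]$, where $c_0=e^{-\beta\phi(0)}$. We abbreviate $\nu=\nu_K$.

Let $\mathbb E_i$ denote expectation over row $i$ with the earlier rows fixed. We have $\sum_{y_i}k_i=1+v_i$, where $v_i=(h(a_i)-\bar h_i)/(1+\bar h_i)$ for light states and $v_i=0$ for heavy states. Hence $\mathbb E_iv_i=0$. Since $h$ is bounded and integrable, Lemmas 5 and 7 give
$$
\mathbb E_i\,v_i(y)v_i(y')\le\begin{cases}Cp_i&\text{always,}\\ Cp_i/s&\text{if $y,y'$ are far at $i$.}\end{cases} \tag{3}
$$

We will repeatedly use the following consequence of conditioning row by row. If $\psi_i\ge0$ depends only on the first $i$ labels and the first $i$ rows, then
$$
\mathbb E_i\sum_{y_i}\psi_i\le1\ \text{ for all $i$ and all prefixes}\quad\Longrightarrow\quad\mathbb E\sum_y\prod_i\psi_i\le1. \tag{4}
$$
The same holds for sums over pairs $(y,y')$.

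**Lemma 9.** For every $\delta>0$, whp $M_K\ge e^{-\delta n}$.

*Proof.* We have $M_i/M_{i-1}=1+X_i$, where $X_i=\sum_y\mu_{i-1}(y)v_i(y)$ and $\mathbb E_iX_i=0$. Only light states contribute, and the states close to a light state have mass at most $1/s$. So (3) gives $\mathbb E_iX_i^2\le Cp_i/s$.

Since $1+X_i\ge c_0/2$, we have $\log M_K\ge\sum X_i-C\sum X_i^2$. Both sums are $o(n)$ in probability, because $\mathbb E(\sum X_i)^2=\mathbb E\sum X_i^2\le Cn/s$. ∎

The next lemma controls pairs of labelings. We write $k_i'=k_i(y')$.

**Lemma 10.** For a set $B$ of labels and $\tau\in\{-1,1\}^B$, let $\mathcal P(B,\tau)$ consist of the pairs with $y_iy_i'=\tau_i$ on $B$ and $|F(y,y')|\le|B|+\eta K$. Uniformly in $B$ and $\tau$,
$$
\mathbb E\sum_{(y,y')\in\mathcal P(B,\tau)}\ \prod_{i\in B}\sqrt{k_ik_i'}\ \prod_{i\notin B}k_ik_i'\ \le\ e^{o(n)}.
$$

*Proof.* Fix two states of length $i-1$. Sum the $i$-th factor over $(y_i,y_i')$, subject to $y_i'=\tau_iy_i$ if $i\in B$, and apply $\mathbb E_i$. We claim the following upper bounds on the result.

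| | close at $i$ | far at $i$ |
|---|---|---|
| $i\in B$ | $1$ | $e^{-csp_i}$ |
| $i\notin B$ | $e^{Cp_i}$ | $e^{Cp_i/s}$ |

For $i\notin B$, the result is $1+\mathbb E_iv_i(y)v_i(y')$, and (3) applies. For $i\in B$, it is
$$
1-\tfrac12\,\mathbb E_i\sum_{y_i}\Bigl(\sqrt{k_i}-\sqrt{k_i'}\Bigr)^2\le1.
$$
Suppose also that the states are far. Choose a constant $R$ with $e^{-\beta\phi(-R)}\le c_0^2/8$. By Lemma 7, the event $\{\tau_iaa'<0,\ |a'|\ge R\}$ has probability at least $(s-2R)p_i$. On this event, the choice $y_i=\operatorname{sign}a$ gives $k_i\ge c_0/2$ and $k_i'\le c_0/8$, so the square is at least $c_0/8$. This proves the table.

Divide each factor by its bound and apply (4). It remains to show, for each pair in $\mathcal P(B,\tau)$ with $F=F(y,y')$, that
$$
C\,p(F\setminus B)-cs\,p(B\setminus F)+Cn/s\le o(n). \tag{5}
$$
We have $|F\setminus B|\le|B\setminus F|+\eta K$. At most $n\kappa/\sqrt s=o(K)$ labels have $p_i>\sqrt s/\kappa$. Discard these from $F\setminus B$, together with up to $\lceil\eta K\rceil$ further labels. By (B1),
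$$
p(F\setminus B)\le\frac{\sqrt s}{\kappa}\,|B\setminus F|+o(n)\le\sqrt s\,p(B\setminus F)+o(n).
$$
Since $s\to\infty$, this gives (5). ∎

**Lemma 11.** For every $\varepsilon>0$ there is $c>0$ such that, whp, the labelings that are heavy at $\varepsilon K$ or more labels have total $\nu$-mass at most $e^{-cn}$.

*Proof.* We first discard some atypical labelings. Let $\rho=\beta_c/\beta-1>0$. For a light state,
$$
\mathbb E_i\sum_{y_i}k_i^{1+\rho}=\frac{1+\mathbb Eh_{\beta_c}(a_i)}{(1+\bar h_i)^{1+\rho}},
$$
and $\lambda(\beta_c)-(1+\rho)\lambda(\beta)<0$ by Remark 3. For a heavy state, the two values of $k_i$ sum to one, and both are bounded away from zero when $|a_i|\le1$. So $\sum_{y_i}k_i^{1+\rho}\le1-c\,\mathbf 1_{|a_i|\le1}$.

By Lemma 5, in both cases $\mathbb E_i\sum_{y_i}k_i^{1+\rho}\le e^{-c_1p_i+\zeta_i}$, where $c_1>0$ and the $\zeta_i\ge0$ are deterministic with sum $o(n)$. By (4), for every set $B$,
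$$
\mathbb E\sum_y\nu(y)\prod_{i\in B}k_i^\rho\le e^{-c_1p(B)+o(n)}. \tag{6}
$$
Since $p(B)\ge|B|/\kappa$ and $n=O(K/\kappa)$, there is $c_2>0$ with $c_1p(B)\ge2\rho c_2n$ whenever $|B|\ge\varepsilon K/2$. Call $y$ *typical* if
$$
\prod_{i\in B}k_i(y)\le e^{-c_2n}\quad\text{for every }B=H(A)\text{ with $A$ sparse and }|B|\ge\varepsilon K/2 .
$$
By (2) and (6), the other labelings have expected mass at most $Ne^{-\rho c_2n+o(n)}$.

Let $\mathcal Y$ be the set of typical labelings that are heavy at $\varepsilon K$ or more labels. For each $y\in\mathcal Y$, use Lemma 8 to choose a sparse set $A$ of labels at which $y$ is heavy, with $|H(A)|\ge\varepsilon K/2$. Call $(A,y_{H(A)})$ the *signature* of $y$.

At most $sV$ patterns on $H_i$ are heavy. Indeed, each has a neighborhood of $\mu_{i-1}$-mass greater than $1/s$, and the masses of all neighborhoods sum to at most $V$. By (2), for any given weights there are at most $N$ signatures. The Cauchy–Schwarz inequality gives
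$$
\nu(\mathcal Y)^2\le N\sum_{\substack{y,y'\in\mathcal Y\\ \text{same signature}}}\nu(y)\nu(y').
$$

Consider a pair in this sum. It agrees on $H(A)$, so $A\subseteq F(y,y')$. Extend $A$ to a sparse $A'\subseteq F(y,y')$ as in Lemma 8, and put $B=H(A')$ and $\tau=(y_iy_i')_{i\in B}$. Then the pair lies in $\mathcal P(B,\tau)$, and $|B|\ge\varepsilon K/2$.

On each $H_i$ with $i\in A'$, the pattern $\tau$ is close to the all-ones pattern. By (2), $(B,\tau)$ therefore belongs to a deterministic family of size at most $N$. Since $y$ and $y'$ are typical,
$$
\nu(y)\nu(y')\le e^{-c_2n}\prod_{i\in B}\sqrt{k_ik_i'}\prod_{i\notin B}k_ik_i' .
$$
Summing Lemma 10 over the family gives $\mathbb E\,\nu(\mathcal Y)^2\le N^2e^{-c_2n+o(n)}$. As $N=e^{o(n)}$, Markov's inequality finishes the proof. ∎

With Lemmas 9 and 11, we can now determine the optimal loss.

**Theorem 12.** Consider a balanced sequence, and let $0<\beta<\beta_c$ and $\delta>0$.

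1. In probability, $n^{-1}\log Z_K(\beta)\to\lambda(\beta)$.
2. Whp, at least half of $Z_K(\beta)$ comes from labelings with $|L(y)+\lambda'(\beta)n|<\delta n$.
3. In probability, $\hat L/n\to\gamma$. In particular, for the hinge loss, $\hat L/L_{\rm gr}\to1/2$.

*Proof.* (1) The upper bound follows from Equation (1) and Markov's inequality. For the lower bound, let $\mathcal H(y)$ be the set of labels at which $y$ is heavy. Then
$$
\nu(y)=Q(y)\,\frac{e^{-\beta L(y)}}{\mathbb EZ_K(\beta)},\qquad Q(y)=\prod_{i\in\mathcal H(y)}\frac{1+\bar h_i}{1+h(a_i(y))}.
$$
At a heavy state, $\sum_{y_i}k_i=1$ and $\mathbb E_i[(1+\bar h_i)/(1+h(a_i))]\le e^{Cp_i}$. So (4) gives
$$
\mathbb E\sum_y\nu(y)\,Q(y)\,e^{-Cp(\mathcal H(y))}\le1 .
$$
By (B1), we can choose $\varepsilon>0$ such that, for large $K$, $Cp(A)\le\delta n/2$ whenever $|A|<\varepsilon K$. The labelings with $|\mathcal H(y)|<\varepsilon K$ and $Q(y)>e^{\delta n}$ then have expected mass at most $e^{-\delta n/2}$. Together with Lemma 11, this shows that whp
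$$
M_K\le e^{-cn}+e^{\delta n}Z_K(\beta)/\mathbb EZ_K(\beta)
$$
for some $c>0$. Lemma 9 now gives $Z_K(\beta)\ge e^{-2\delta n}\,\mathbb EZ_K(\beta)$ whp.

(2) For $0<\theta<\beta$, the labelings with $L\ge(\delta-\lambda'(\beta))n$ contribute at most $e^{-\theta(\delta-\lambda'(\beta))n}Z_K(\beta-\theta)$. The mean of this quantity is $\exp((\lambda(\beta)-\theta\delta+O(\theta^2))n+o(n))$. For small $\theta$, it is whp negligible by part 1. The other tail is bounded in the same way using $\beta+\theta$.

(3) By part 2, whp $\hat L\le(\delta-\lambda'(\beta))n$. Let $\beta\uparrow\beta_c$, and combine with Theorem 6. ∎

### 2.3 Inference Algorithm

The BB algorithm searches depth first, trying the greedy child before the other child. It visits a state only if $U_i<UB$. The bound $UB$ starts at $S$, and is replaced by $L(y)$ whenever a complete labeling $y$ is visited. The algorithm returns the optimum exactly when $\hat L<S$, so Theorem 12 places a sharp threshold for success at $S=\gamma n$.

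To count the visited states, we apply Theorem 12 to parts of the network.

**Remark 13.** If $k\ge cK$, the first $k$ labels form a balanced network. If $K-k\ge cK$, so do the last $K-k$ labels, once the first $k$ are clamped to values that depend only on the first $k$ rows.

*Proof.* Clamping moves parents into the bias and leaves each $p_i$ unchanged. The values of $n$ and $\kappa$ change by bounded factors. The initial part keeps every edge of $H$ that ends in it, and the final part keeps every edge that starts in it. By (B2), the in-degrees of $H$ fall short of $\Gamma$ by $o(K\Gamma)$ in total, and so do the out-degrees. ∎

**Theorem 14.** Suppose $S/n\to\alpha\in(0,\infty]$, where $S=\infty$ is allowed. Let $T$ be the number of states visited by BB. Then, in probability,
$$
\frac{\log T}{n}\to\beta_0\min(\alpha,\gamma).
$$
For the hinge loss with $S=\infty$, this says $T=e^{(1+o(1))\hat L}$.

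*Proof.* Let $r=\min(\alpha,\gamma)$ and take a small $\delta>0$. At all times $UB\ge\min(S,\hat L)$. So, whp, every state with partial loss below $(r-\delta)n$ is visited.

Let $\gamma_0=-\lambda'(\beta_0)$, which exceeds $\gamma$. By (B1), there is $k\ge cK$ with $\gamma_0t_k=(r-2\delta)n+o(n)$. Apply Theorem 12 at $\beta_0$ to the first $k$ labels. Whp, the states with $|U_k-(r-2\delta)n|<\delta n$ contribute at least $e^{-\delta n}$ to $Z_k(\beta_0)$. There are thus at least $e^{\beta_0(r-3\delta)n-\delta n}$ of them, and all are visited. This proves the lower bound.

For the upper bound, take any $k$ and any state of length $k$ that depends only on the first $k$ rows. Since $\lambda(\beta_0)=0$ and $K=e^{o(n)}$, the computation in (1) gives
$$
\mathbb E\,\#\{\text{descendants whose additional loss is below }\ell\}\le e^{\beta_0\ell+o(n)}. \tag{7}
$$
With $k=0$ and $\ell=S$, this gives the exponent $\beta_0\alpha$.

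To get the exponent $\beta_0\gamma$, let $k_j=\lfloor jK/J\rfloor$ for a large fixed $J$, and let $y^{(j)}$ be the greedy state of length $k_j$. By (B1) and the proof of Theorem 6, whp the greedy loss on each block $(k_j,k_{j+1}]$ is at most $\delta n$. By Remark 13 and Theorem 12, whp each $y^{(j+1)}$ has a completion with additional loss at most $(\gamma+\delta)n$.

A state that first leaves the greedy path in $(k_j,k_{j+1}]$ is considered only after the subtree of $y^{(j+1)}$ has been searched or pruned. By then, $UB$ is at most the loss of that completion. So the state is visited only if its additional loss over $y^{(j)}$ is below $(\gamma+2\delta)n$. Apply (7) and Markov's inequality to each of the $J$ blocks, and add the $K+1$ greedy states. ∎

At $S\approx\hat L$, the bound $K^S$ is therefore too large by a factor $\log K$ in the exponent. If we accept a vanishing probability of error, almost all of the remaining work can also be avoided.

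**Theorem 15.** Fix $\varepsilon>0$. Run BB with $S=\infty$, and also prune every state with $U_i>\gamma t_i+\varepsilon n$. The expected number of visited states is at most $e^{\beta_c\varepsilon n+o(n)}$, and whp an exact optimum is returned.

*Proof.* The number of visited states is at most $\sum_ie^{\beta_c(\gamma t_i+\varepsilon n)}Z_i(\beta_c)$. Equation (1) gives the first claim.

For the second, fix $i$ and $0<\theta<\beta_c$. The number of labelings with $L\le(\gamma+\delta)n$ and $U_i>\gamma t_i+\varepsilon n$ is at most
$$
\sum_y\exp\bigl(\beta_c((\gamma+\delta)n-L)+\theta(U_i-\gamma t_i-\varepsilon n)\bigr).
$$
We have $\lambda(\beta_c-\theta)=-\beta_c\gamma+\theta\gamma+O(\theta^2)$. By Lemma 5, the mean of the sum is therefore at most $\exp((\beta_c\delta-\theta\varepsilon+O(\theta^2))n+o(n))$. Choose $\theta$, and then $\delta$, so that this is exponentially small, and sum over $i$. Since $\hat L\le(\gamma+\delta)n$ whp, the new rule whp removes no optimal labeling. ∎

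Letting $\varepsilon\to0$ slowly, we obtain the exact optimum whp within $e^{o(n)}$ states.

## 3 Related Models

The closest results concern trees with independent costs. The cheapest path in such a tree is described by the first-birth theorem for *branching random walks* (Hammersley 1974; Kingman 1975; Biggins 1976), and the partition function by Derrida and Spohn (1988). Our formula for $\gamma$ is the one this theory would predict if every state had its own independent row. Theorem 12 shows that the prediction remains correct when all states share their rows.

Search on independent trees was studied by Karp and Pearl (1983), McDiarmid and Provan (1991), Zhang and Korf (1992), Aldous (1992) and Pemantle (2009). The linear pruning rule of Theorem 15 and the bounded lookahead of Remark 17 are taken from that literature. Its existence proofs rest on the branching property, which is unavailable here.

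With the log-loss, our model is a *probabilistic classifier chain*. Dembczyński et al. (2012) show that its mode can be found in $O(Ke^{\hat L})$ steps, because the probabilities of the two children sum to one. The hinge loss has no such identity. The equation $\lambda(1)=0$ is an averaged substitute, and Theorem 14 adds a matching lower bound for BB. In the worst case, exact decoding of general autoregressive models is NP-hard (see, e.g., Pachet and Roy 2026).

Section 2.2 adapts three known ideas. The expansion of $\log M_K$ in Lemma 9 comes from *directed polymers* (Carmona and Hu 2002; Comets et al. 2003). Sparse sets play the role of fingerprints in the *container method* (Kleitman and Winston 1982). The square roots in Lemma 10 give a Bhattacharyya bound, as in channel coding (Gallager 1968).

A weak second moment estimate is usually strengthened by a concentration inequality (Frieze 1990). Here, changing one row can change the loss of a labeling by order $\kappa$. In the fully connected network with fixed $\sigma$, this is the order of $\hat L$ itself. The suspended reweighting takes the place of that step.

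## 4 Examples

We begin with the graph used by Miao and Rao.

**Remark 16.** Let the network be fully connected, with $m_i=m$ fixed, $\sigma$ bounded and $\sigma\sqrt K\to\infty$. For the hinge loss and $S=\infty$, in probability,
$$
\frac{L_{\rm gr}}2\ \sim\ \hat L\ \sim\ \log T\ \sim\ \frac1\sigma\sqrt{\frac K{2\pi}} .
$$

*Proof.* Here $d_i=m+i-1$. So $\kappa\sim\sigma\sqrt{2\pi K}$, $n\sim\sqrt{2K/\pi}/\sigma$ and $p(A)\le C\sqrt{|A|}/\sigma$, which gives (B1). Also $(1+\sigma^{-2})\kappa\log\kappa=O(K\log\kappa/\kappa)=o(K)$. Choose $\Gamma$ much larger than this quantity and much smaller than $K$, and let $H$ join labels at distance at most $\Gamma$. Then (B2) holds, and Theorems 6, 12 and 14 apply. ∎

For fixed $\sigma$, the search takes time $e^{\Theta(\sqrt K)}$. The exponent becomes nearly linear in $K$ as $\sigma$ approaches $K^{-1/2}$. Miao and Rao do not specify the law of their random weights, so we make no numerical comparison with their plot.

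**Remark 17.** For the fully connected network with $\sigma$ and $m$ fixed, and for every $\delta>0$, some algorithm with polynomial expected running time has expected loss at most $(\gamma+\delta)n$ for large $K$.

*Proof.* Fix a small $\varepsilon>0$, and choose the first $\lceil\varepsilon K\rceil$ labels greedily. Cut the rest into windows of $\ell=\lceil\Lambda\sqrt K\log K\rceil$ labels, for a constant $\Lambda$. On each window $I$ in turn, run BB with the earlier labels clamped and $S=(\gamma+\varepsilon)p(I)$. Use the greedy labels if this fails, and also on a last incomplete window.

Since $p(I)=O(\log K)$, the argument for (7) bounds the expected number of states per window by $(\ell+1)e^{\beta_0S+Cp(I)}=K^{O(1)}$.

For some $\Lambda$ and all large $K$, every window fails with probability at most $\varepsilon$. Otherwise we could select a sequence of offending windows with $\Lambda\to\infty$ and $K\to\infty$. This sequence is balanced with $\Gamma=\lfloor\ell/\sqrt\Lambda\rfloor$, contradicting Theorem 12.

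The greedy loss on $I$ has second moment at most $Cp(I)^2$, with $C$ independent of $\varepsilon$. So failures cost $O(\sqrt\varepsilon)n$ in expectation. The labels outside complete windows also cost $O(\sqrt\varepsilon)n$. Take $\varepsilon$ small. ∎

Two other families are balanced for fixed $\sigma$.

- A *Markov chain of order* $\Delta\le K$, with $\Delta\to\infty$ and $m_i=m$ fixed, satisfies (B2) with $\Gamma=\lfloor\Delta^{2/3}\rfloor$. It has $n\sim(K+\Delta)/(\sigma\sqrt{2\pi\Delta})$. This decreases in $\Delta$, so a larger tree-width makes BB faster even without training.
- A *layered network* has $J\to\infty$ layers of width $W\to\infty$, with consecutive layers completely joined. Take $m_i=W$ in the first layer and $m_i=1$ elsewhere. Then $\Gamma=W$ and $n\sim J\sqrt{W/2\pi}/\sigma$.

For fixed $\sigma$, the degree in (B2) cannot be lowered by more than its logarithmic factor.

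**Remark 18.** Let the graph be a disjoint union of fully connected blocks of $\ell$ labels, where $1\ll\ell\ll\kappa\ll K$. Choose the $m_i$ so that every $p_i=1/\kappa$. Then (B1) holds, and there are subgraphs as in (B2) of every degree $\Gamma=o(\ell)$. For the hinge loss, however, $\hat L/L_{\rm gr}\to1$ in probability.

*Proof.* For the subgraphs, join labels at distance at most $\Gamma$ within each block. Any non-greedy choice costs at least $1$, so the greedy labels are optimal on a block whose greedy loss is at most $1$. That loss is at most the number $Y$ of greedy fields of the block that lie in $(-1,1)$. Thus search saves at most $Y(Y-1)$ on the block, and $\mathbb E\,Y(Y-1)\le(2\ell/\kappa)^2$. The expected total saving is at most $4K\ell/\kappa^2=o(n)$. The proof of Theorem 6 still gives $L_{\rm gr}\sim n$. ∎

Finally, we compare three losses. The table applies to every balanced sequence, and its decimals are numerical evaluations of the formulas.

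| Loss | $\lambda(\beta)$ | Greedy $g$ | Optimum $\gamma$ | Ratio $\gamma/g$ | Time exponent $\beta_0\gamma$ |
|---|---|---|---|---|---|
| $[1-z]_+$ | $2/\beta-2$ | $1$ | $1/2$ | $1/2$ | $1/2$ |
| $[1-z]_+^2$ | $\sqrt{\pi/\beta}-2$ | $2/3$ | $32/(27\pi)$ | $16/(9\pi)$ | $8/27$ |
| $\log(1+e^{-z})$ | $-2\int_0^1\frac{1-u^{\beta-1}}{1-u}\,du$ | $\pi^2/6$ | $1.025$ | $0.623$ | $1.025$ |

By the last row, the mode of an untrained SBN has probability $e^{-(\gamma+o(1))n}$ with $\gamma\approx1.025$. The row follows from the substitution $u=1/(1+e^{-a})$, which turns $da$ into $du/(u(1-u))$. This is the splitting rule of the critical beta-splitting tree (Aldous and Pittel 2023).

## 5 Conclusions

We have determined the gain and the cost of exact inference in untrained LMSBNs on all balanced graphs. Search removes one half of the greedy loss, the largest fraction possible among the convex losses considered, and BB spends $e^{(1+o(1))\hat L}$ states to do so. These values give a baseline against which the speedup from training can be measured. Our results assume Gaussian pairwise weights and fields that are large compared with the margin. Bounded $\kappa$, higher-order cliques, and the lower-order terms of $\hat L$ remain open.
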